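\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\cth}{\check{\theta}}
\newcommand{\hph}{\widehat{\phi}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\tN}{\widetilde{N}}
\newcommand{\cD}{\mathcal{D}}

\title{Sharpe Ratio Optimality of Transfer Learning Portfolios:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Wang, Zhang and Zhang (2025) says that a forward-validated mixture of portfolios from several markets asymptotically attains the maximum Sharpe ratio of the target market. We give a short deterministic proof that never determines which markets are informative. It needs no separation assumption, allows any number of validation blocks and yields a rate. The theorem as printed omits nondegeneracy conditions and is false without them. We state such conditions and give counterexamples, one of which shows that our restriction on the number of assets is sharp.
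\end{abstract}

\noindent An investor with a short return history for one market may hope to learn from the histories of others. Wang, Zhang and Zhang (2025), henceforth WZZ, propose to estimate the long-only maximum Sharpe ratio portfolio in each market and to mix these portfolios with weights chosen by forward validation. Their central guarantee is their Theorem 2, which we call the optimality theorem: the Sharpe ratio of the mixture, divided by the best one available in the target market, tends to one in probability. They place it after a selection theorem, their Theorem 1, according to which the total weight of the informative markets tends to one. Both statements assume a gap between the optimum and all mixtures of uninformative markets.

In this article, we prove optimality directly from three observations. (i) The chosen weights validate at least as well as the target market alone, so their average shortfall from the best Sharpe ratio is small. (ii) Shortfalls are nonnegative, so the shortfall is small at some date in the second half of the sample. (iii) Running averages hardly move in the second half of the sample, so the portfolio at that date is nearly the final one. The selection theorem, the gap and the notion of an informative market all drop out. The argument uses no limit theorem and no expansion of the estimated portfolios.

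Our statement is not literally that of WZZ, because the literal statement is false. Their assumptions allow the means and covariances to degenerate, and they allow the number of assets to grow too quickly. With a fixed number of assets, we add only that the parameters are bounded, the covariances are uniformly nonsingular, the limiting optimal portfolios are unique, and the Sharpe ratio by which the theorem divides stays away from zero. With a growing number of assets, we ask instead of uniqueness for positive maximum Sharpe ratios, and we add a sharp growth condition. The selection theorem can fail even under these conditions, so it cannot serve as a step toward optimality in this generality. We prove a corrected version of it separately.

WZZ is the closest earlier work, and we know of no other treatment of their theorem. They defer their proofs to an appendix that was not in the version available to us, so our comparison is with their main text. Cao et al.\ (2023) had earlier studied portfolio transfer from a single source. Forward validation goes back to Hjorth (1982), and Zhang and Zhang (2023) proved optimality and selection results for it under squared loss, in the model averaging tradition of Hansen (2007).

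The tools that we use are classical. Observation (i) is the usual comparison inequality of empirical risk minimization, and keeping only the later dates recalls the suffix averaging of Rakhlin et al.\ (2012). The passage from the Sharpe ratio to a quadratic program is well known; see, e.g., Lin et al.\ (2024, Theorem 1). Stability of such programs is due to Daniel (1973), and our compactness step is that of the maximum theorem (Berge 1963). We prove everything that we need from these sources. Our contribution is to combine them so that no selection result is required.

Section 1 sets up the problem and Section 2 states the results. Section 3 gives the counterexamples and Section 4 concludes. Appendices A and B contain the whole proof of optimality, and Appendix C treats selection.

\section{Model framework}

Let $\Phi=\{\phi\in[0,1]^d:\sum_j\phi_j=1\}$. For a pair $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite and a vector $x\neq0$, define
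\[
S(\theta,x)=\frac{\mu^\top x}{\sqrt{x^\top\Sigma x}},\qquad
s(\theta)=\max_{\phi\in\Phi}S(\theta,\phi),\qquad
G(\theta,x)=s(\theta)-S(\theta,x).
\]
The shortfall $G$ is nonnegative on $\Phi$. Let $\phi(\theta)$ denote any maximizer. We write $\|\cdot\|$ for the Euclidean and operator norms, and put $\|\theta\|=\|\mu\|+\|\Sigma\|$.

Dataset $0$ is the target and datasets $1,\dots,M$ are the sources, with $M$ fixed. Dataset $m$ consists of $N_m$ excess return vectors in $\mathbb{R}^d$ and ends at date $\tN=\min_mN_m$. Given a block length $h$, let $K=\lfloor\tN/h\rfloor\geq2$ and $\tau_i=\tN+1-(K-i)h$ for $i=1,\dots,K$. The investment is made at $\tau_K=\tN+1$, and each dataset has at least $ih$ observations before $\tau_i$. Three kinds of pairs occur:
\begin{itemize}
\item $\hth_{m,i}$, the sample mean and covariance of all observations of dataset $m$ before $\tau_i$;
\item $\cth_{m,i}$, the sample mean and covariance of the last $h$ of these observations;
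\item $\theta_i$, the true mean and covariance of the target at $\tau_i$.
\end{itemize}
A sample covariance of $n$ observations has divisor $n-1$.

\subsection{A motivating calculation}

Validation controls average performance over past dates, whereas the theorem concerns the last date alone. To see what links the two, let $\widehat{Q}_k$ be the average of some statistic over the $n_k\geq kh$ observations before $\tau_k$, and let $\check{Q}_k$ be its average over the last $h$ of them. Rearranging $(n_k+h)\widehat{Q}_{k+1}=n_k\widehat{Q}_k+h\check{Q}_{k+1}$ gives
\begin{equation}\label{eq:run}
\widehat{Q}_{k+1}-\widehat{Q}_k=\frac{h}{n_k}\bigl(\check{Q}_{k+1}-\widehat{Q}_{k+1}\bigr),\qquad \frac{h}{n_k}\leq\frac1k .
\end{equation}
If the two averages always agree to within $\delta$, the running average therefore moves by at most $\delta$ between $\tau_i$ and $\tau_{2i}$, however large $i$ is.

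\subsection{The forward validation strategy}

Let $\mathcal{W}=\{w\in[0,1]^{M+1}:\sum_{m=0}^Mw_m=1\}$, $\hph_{m,i}=\phi(\hth_{m,i})$ and $\hph_i(w)=\sum_{m}w_m\hph_{m,i}$. Algorithm 1 of WZZ chooses
\begin{equation}\label{eq:w}
\hw\in\arg\max_{w\in\mathcal{W}}\ \frac{1}{K-1}\sum_{i=1}^{K-1}S\bigl(\cth_{0,i+1},\hph_i(w)\bigr)
\end{equation}
and invests in $\hph_K(\hw)$. Our results hold however ties are broken.

\section{Asymptotic properties}

Limits are taken as the sample sizes grow, and $d$ and $K$ may grow with them. Following WZZ, let $\theta^*_{m,i}=(\mu^*_{m,i},\Sigma^*_{m,i})$ be nonrandom pairs that the estimators approximate, and let $\phi^*_{m,i}=\phi(\theta^*_{m,i})$. Put
\[
\Delta=\frac1h+\max_{m,i}\max\bigl\{\|\hth_{m,i}-\theta^*_{m,i}\|,\ \|\cth_{m,i}-\theta^*_{m,i}\|,\ \|\theta_i-\theta^*_{0,i}\|\bigr\}.
\]

We first recall the hypotheses of WZZ. Let $\varepsilon=d^\zeta h^{-1/2}$ for a constant $\zeta>0$. Their Assumption 1 says that $\varepsilon\to0$, that the estimators are within $O_p(\varepsilon)$ of $\theta^*_{m,i}$, and that $\theta^*_{m,i+1}-\theta^*_{m,i}=O(\varepsilon)$. Their Assumption 3 says that $\theta_i-\theta^*_{0,i}=O(\varepsilon)$. These bounds use the Frobenius norm, which dominates ours. Their Assumption 4 makes the sample covariances positive definite, so that the strategy is defined. Finally, they call dataset $m$ informative, $m\in\cD$, if $\|\phi^*_{m,i}-\phi(\theta_i)\|\to0$ at every date. With
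\[
\Gamma(w)=\sum_{m\in\cD}w_m,\qquad
\xi=\inf_{w\in\mathcal{W}:\,\Gamma(w)=0}\ \frac1{K-1}\sum_{i=1}^{K-1}G\bigl(\theta_{i+1},\hph_i(w)\bigr),
\]
their Assumption 2 is the gap condition $\varepsilon/\xi\to0$.

\begin{assumption}\label{as:A}
$\Delta=o_p(1)$.
\end{assumption}

Assumptions 1 and 3 of WZZ give the stronger bound $\Delta=O_p(\varepsilon)$. Here we read their bounds as uniform in $i$, which is automatic for bounded $K$, and as covering both estimators, for which they use a single symbol.

\begin{assumption}\label{as:B}
For a constant $L\geq1$ and all $m,i$, we have $\|\mu^*_{m,i}\|\leq L$, and the eigenvalues of $\Sigma^*_{m,i}$ lie in $[1/L,L]$.
\end{assumption}

Let $\kappa=\sqrt d\,\max_m\|\phi^*_{m,K}\|$. This number lies in $[1,\sqrt d]$ and measures how concentrated the optimal portfolios are.

\begin{assumption}\label{as:C}
At least one of the following holds.

(i) $\min_ms(\theta^*_{m,K})\geq1/L$ and $\kappa\Delta=o_p(1)$.

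(ii) $d$ is fixed, $|s(\theta^*_{0,K})|\geq1/L$, and for each $m$ the maximizer $\phi(\theta)$ is unique at every limit point $\theta$ of the sequence $\theta^*_{m,K}$.
\end{assumption}

Assumptions \ref{as:B} and \ref{as:C} are our additions. WZZ rely on conditions of this kind tacitly: they divide by $s(\theta_K)$, and just before their Assumption 2 they infer convergence of optimal portfolios from convergence of parameters. The condition $\kappa\Delta=o_p(1)$ follows from Assumption \ref{as:A} if $d$ is fixed or the optimal holdings are all $O(1/d)$. Under the rates of WZZ it holds for arbitrary holdings if $\sqrt d\,\varepsilon\to0$. Case (ii) admits markets whose best Sharpe ratio is negative.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:A}--\ref{as:C},
\[
\frac{S(\theta_K,\hph_K(\hw))}{s(\theta_K)}=1+o_p(1).
\]
Moreover, there is a universal polynomial $\Lambda=\Lambda(L,M)$ with the following property. If Assumption \ref{as:B} holds and $\min_ms(\theta^*_{m,K})\geq1/L$, then every sample with $\Delta\leq1/\Lambda$ satisfies
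\begin{equation}\label{eq:rate}
0\leq1-\frac{S(\theta_K,\hph_K(\hw))}{s(\theta_K)}\leq\Lambda\kappa\Delta .
\end{equation}
\end{theorem}

The first display is the conclusion of the optimality theorem, obtained without the gap condition and with no restriction on $K$. Inequality \eqref{eq:rate} adds the rate $O_p(\kappa\varepsilon)$ when $\Delta=O_p(\varepsilon)$. Since it is nonasymptotic, it also covers a diverging $L$, as in factor models, provided that $\Lambda\kappa\Delta=o_p(1)$. The proof is in Appendix B.

The next result concerns selection and is not used for Theorem \ref{thm:main}. Let $\eta=\max_{m\in\cD,\,i}\|\phi^*_{m,i}-\phi(\theta_i)\|$, and suppose that some dataset is uninformative, since otherwise $\Gamma\equiv1$.

\begin{proposition}\label{prop:sel}
Let Assumption \ref{as:B} hold, and let $s(\theta^*_{m,i})\geq1/L$ for all $m\in\cD\cup\{0\}$ and all $i$. For a universal polynomial $\Lambda=\Lambda(L,M)$, every sample with $\Delta\leq1/\Lambda$ satisfies
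\[
\bigl(1-\Gamma(\hw)\bigr)^2\,\xi\leq\Lambda d^2(\Delta+\eta).
\]
\end{proposition}

For fixed $d$ and such parameters, the hypotheses of WZZ thus give $\Gamma(\hw)\to1$ in probability once we add that $\eta/\xi=o_p(1)$. Example 3 shows that this addition cannot be omitted. The proof is in Appendix C.

\section{Counterexamples}

All three examples have $\zeta=1$, $K=2$ and $N_m=2h$ with $h>d$. Fix $z_1,\dots,z_h\in\mathbb{R}^d$ with $\sum_tz_t=0$ and $\sum_tz_tz_t^\top=hI$. The returns in a block are a prescribed mean plus the $z_t$ in uniformly random order. The target return at $\tN+1$ has the same law as one from its second block. Every return then has covariance $I$, and the sample moments are nonrandom. A dataset with block means $a$ and $b$, written $a\to b$, has
\begin{gather*}
\hth_{m,1}=\cth_{m,1}=\bigl(a,\tfrac{h}{h-1}I\bigr),\qquad \cth_{m,2}=\bigl(b,\tfrac{h}{h-1}I\bigr),\\
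\hth_{m,2}=\Bigl(\tfrac{a+b}2,\ \tfrac{2h}{2h-1}\bigl\{I+\tfrac14(a-b)(a-b)^\top\bigr\}\Bigr).
\end{gather*}
We take $\theta^*_{0,i}=(b,I)$ for the target and $\theta^*_{m,i}=(a,I)$ for a source. We always have $\|a-b\|=O(\varepsilon)$, so Assumptions 1, 3 and 4 of WZZ hold. Their Assumption 2 is checked by computing $\xi$.

By the Cauchy--Schwarz inequality, the portfolios below are proportional to the positive part of $\mu$ when $\Sigma\propto I$, and to $\Sigma^{-1}\mu$ when that vector is nonnegative. In each example exactly one $w$ makes $\hph_1(w)$ equal to the unique maximizer $\phi(\cth_{0,2})$, so this $w$ is $\hw$. The standard basis vectors are denoted by $e_j$.

\medskip
\noindent\textbf{Example 1 (degenerate parameters).}
Let $d=3$. The target and the two sources have block means
\[
e_1+\varepsilon e_2\to e_1,\qquad \varepsilon e_1\to\varepsilon e_1+2\varepsilon e_3,\qquad e_2\to e_2 .
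\]
Then $\cD=\{0,1\}$, $\xi=1$ and $\hw=(0,1,0)$. The final portfolio is proportional to $e_1+e_3/(1+\varepsilon^2)$, so the ratio in Theorem \ref{thm:main} tends to $1/\sqrt2$. Only Assumption \ref{as:C} fails.

Now replace the first source by $e_1\to e_1+2\varepsilon e_3$ and subtract $e_3/\varepsilon$ from both target means. Then $\cD$, $\xi$ and $\hw$ are unchanged. The final portfolio is proportional to $e_1+\varepsilon e_3/(1+\varepsilon^2)$, and the ratio tends to $0$. This time only Assumption \ref{as:B} fails.

\medskip
\noindent\textbf{Example 2 (the growth condition is sharp).}
For an integer $q\to\infty$, let $d=q^2+2$ and $h=q^6$, so that $\varepsilon\sim1/q$. Let $u$ be the unit vector whose last $q^2$ entries equal $1/q$. The block means are
\[
e_1+u+e_2/q\to e_1+u,\qquad u\to u,\qquad e_1\to e_1+2u/q .
\]
Both $\phi(\theta_i)=(e_1+u)/(q+1)$ and $\phi^*_{1,i}=u/q$ tend to zero in norm. Hence $\cD=\{0,1\}$, $\xi=\sqrt2-1$ and $\hw=(0,q,1)/(q+1)$.

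The portfolio $\hph_{2,2}$ is proportional to $e_1+qu/(q^2+1)$, whose entries sum to $2+o(1)$. The final portfolio is therefore proportional to $u+\hph_{2,2}=u+e_1/2+o(1)$, and the ratio tends to $3/\sqrt{10}<1$. Assumptions \ref{as:A} and \ref{as:B} hold, every $s(\theta^*_{m,i})$ is at least $1$, and $\kappa\Delta=O(1)$. So $o_p(1)$ cannot be replaced by $O_p(1)$ in Assumption \ref{as:C}(i).

\medskip
\noindent\textbf{Example 3 (optimality without selection).}
Let $d=4$, $p=(1,1,1,0)^\top/3$, $u=(1,-1,0,0)^\top/6$, $v=(1,1,-2,0)^\top$ and $\alpha=\varepsilon^{1/3}$. The target has block means $p+\varepsilon e_4\to p$. Three sources have the constant means
\[
p+\alpha v,\qquad p-\alpha v+u,\qquad p-\alpha v-u .
\]
For small $\alpha$ these vectors lie in $\Phi$ and are their own optimal portfolios, so $\cD=\{0,1\}$. As $p,u,v$ are orthogonal, the best mixture of the last two sources is $p-\alpha v$, and $\xi$ has exact order $\alpha^2=\varepsilon^{2/3}$. All the assumptions of WZZ and Assumptions \ref{as:A}--\ref{as:C} hold. Yet $\hw=(0,\frac12,\frac14,\frac14)$, so $\Gamma(\hw)=\frac12$.

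\section{Conclusion}

The strategy of WZZ is asymptotically optimal because the target market is among its candidates and because running averages settle down. This holds for nondegenerate parameters whether or not the weights identify the informative markets. We have not examined the variance comparison in Theorem 3 of WZZ, which rests on further assumptions and concerns finer behavior than \eqref{eq:rate} describes.

\appendix
\section{Two lemmas}

We write $a\lesssim b$ if $a/b$ is bounded by a universal polynomial in $L$ and $M$. Call $(\mu,\Sigma)$ \emph{regular} if $\|\mu\|\leq2L$ and the eigenvalues of $\Sigma$ lie in $[1/(2L),2L]$. Throughout the appendices, Assumption \ref{as:B} holds and $\Delta\leq1/\Lambda$ for a sufficiently large polynomial $\Lambda\geq2L$. All the pairs $\hth_{m,i}$, $\cth_{m,i}$ and $\theta_i$ are then regular.

\begin{lemma}\label{lem:lip}
Let $\theta,\theta'$ be regular and let $\delta=\|\theta-\theta'\|$.

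(a) We have $|s(\theta)-s(\theta')|\lesssim\delta$, and for all nonzero $x,y$,
\[
|G(\theta,x)-G(\theta',y)|\lesssim\delta+\|x-y\|/\|x\| .
\]

(b) If $s(\theta),s(\theta')\geq1/(2L)$, then $\phi=\phi(\theta)$ and $\phi'=\phi(\theta')$ satisfy
\[
\|\phi-\phi'\|/\|\phi\|\lesssim\sqrt d\,\|\phi'\|\,\delta .
\]
\end{lemma}

\begin{proof}
(a) For regular pairs and unit vectors, $\mu^\top x$ and $x^\top\Sigma x$ are bounded and Lipschitz in $(\theta,x)$, and $x^\top\Sigma x\geq1/(2L)$. So $S$ is Lipschitz there with constant $\lesssim1$. Both claims follow, because $S$ is invariant under positive scaling of $x$ and $\bigl\|x/\|x\|-y/\|y\|\bigr\|\leq2\|x-y\|/\|x\|$.

(b) On the ray through $\psi\in\Phi$, the function $\mu^\top x-\frac12x^\top\Sigma x$ has maximum $\frac12\max\{S(\theta,\psi),0\}^2$. It is therefore maximized over $x\geq0$ at $x=(\mu^\top\phi/\phi^\top\Sigma\phi)\,\phi$. Here $x^\top\Sigma x=s(\theta)^2$, so $1\lesssim\|x\|$. Define $x'$ in the same way from $\theta'$, and let $v=x'-x$. The first-order conditions $(\mu-\Sigma x)^\top v\leq0\leq(\mu'-\Sigma'x')^\top v$ give
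\[
v^\top\Sigma'v\leq\{\mu'-\mu-(\Sigma'-\Sigma)x\}^\top v,
\]
whence $\|v\|\lesssim\delta\|x\|$. Finally,
\[
\phi'-\phi=\frac{v-(\mathbf{1}^\top v)\phi'}{\mathbf{1}^\top x},\qquad \mathbf{1}^\top x=\frac{\|x\|}{\|\phi\|},
\]
and the numerator has norm at most $(1+\sqrt d\|\phi'\|)\|v\|\leq2\sqrt d\|\phi'\|\|v\|$.
\end{proof}

\begin{lemma}\label{lem:run}
If $i\leq j\leq\min(2i,K)$, then $\|\hth_{m,j}-\hth_{m,i}\|\lesssim\Delta$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:run} to the statistic $(r,rr^\top)$ of the returns $r$ in dataset $m$. Over a sample of size $n\geq h$ with regular sample moments $(\mu,\Sigma)$, its average is $(\mu,\Sigma+\mu\mu^\top-\Sigma/n)$, where $\|\Sigma/n\|\lesssim1/h\leq\Delta$. The map $(\mu,\Sigma)\mapsto(\mu,\Sigma+\mu\mu^\top)$ and its inverse are Lipschitz on $\|\mu\|\leq2L$ with constant $\lesssim1$. Since $\|\cth_{m,k}-\hth_{m,k}\|\leq2\Delta$, we get $\|\check{Q}_k-\widehat{Q}_k\|\lesssim\Delta$ for all $k$, and so
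\[
\|\hth_{m,j}-\hth_{m,i}\|\lesssim\Delta+\|\widehat{Q}_j-\widehat{Q}_i\|\lesssim\Delta+\sum_{k=i}^{j-1}\frac{\Delta}{k}\leq2\Delta.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\noindent\textbf{Step 1. Compare with the target alone.}
By \eqref{eq:w}, $\hw$ minimizes the average over $i$ of $G(\cth_{0,i+1},\hph_i(w))$. We have $G(\hth_{0,i},\hph_{0,i})=0$, and $\|\cth_{0,i+1}-\hth_{0,i}\|\lesssim\Delta$ by Lemma \ref{lem:run}. By Lemma \ref{lem:lip}(a), every term of the average is thus $\lesssim\Delta$ at $w=(1,0,\dots,0)$. Hence
\begin{equation}\label{eq:avg}
\frac1{K-1}\sum_{i=1}^{K-1}G\bigl(\cth_{0,i+1},\hph_i(\hw)\bigr)\lesssim\Delta .
\end{equation}

\noindent\textbf{Step 2. Pick a late date.}
The terms in \eqref{eq:avg} are nonnegative, and at least half of them have $i\geq K/2$. One of these is at most twice the average; fix its index $i$. Lemma \ref{lem:run} gives $\|\cth_{0,i+1}-\theta_K\|\lesssim\Delta$, so $G(\theta_K,\hph_i(\hw))\lesssim\Delta$ by Lemma \ref{lem:lip}(a).

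\medskip
\noindent\textbf{Step 3. Move to the last date.}
Let $\rho$ be the maximum of $\|\hph_{m,j}-\phi^*_{m,K}\|/\|\hph_{m,j}\|$ over all $m$ and $j\in\{i,K\}$. Holdings are nonnegative, so $\hw_m\|\hph_{m,j}\|\leq\|\hph_j(\hw)\|$. Therefore
\[
\Bigl\|\hph_j(\hw)-\sum_m\hw_m\phi^*_{m,K}\Bigr\|\leq(M+1)\,\rho\,\|\hph_j(\hw)\|,\qquad j\in\{i,K\}.
\]
Using Lemma \ref{lem:lip}(a) once for each $j$, we obtain $G(\theta_K,\hph_K(\hw))\lesssim\Delta+\rho$. The same lemma gives $|s(\theta_K)-s(\theta^*_{0,K})|\leq1/(2L)$, so
\[
\Bigl|1-\frac{S(\theta_K,\hph_K(\hw))}{s(\theta_K)}\Bigr|=\frac{G(\theta_K,\hph_K(\hw))}{|s(\theta_K)|}\lesssim\Delta+\rho .
\]
The event $\Delta\leq1/\Lambda$ has probability tending to one, so it remains to bound $\rho$. By Lemma \ref{lem:run}, $\|\hth_{m,j}-\theta^*_{m,K}\|\lesssim\Delta$ for $j\in\{i,K\}$.

If $\min_ms(\theta^*_{m,K})\geq1/L$, then $s(\hth_{m,j})\geq1/(2L)$ by Lemma \ref{lem:lip}(a), and $\rho\lesssim\kappa\Delta$ by Lemma \ref{lem:lip}(b). This proves \eqref{eq:rate} and case (i).

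In case (ii), consider any sequence of pairs $\theta'$ with $\theta'-\theta^*_{m,K}\to0$. Every subsequence has a further subsequence along which $\theta^*_{m,K}$, $\phi^*_{m,K}$ and $\phi(\theta')$ converge. By continuity both limiting portfolios are optimal for the limiting pair, so they coincide. Thus $\phi(\theta')-\phi^*_{m,K}\to0$. Since $\Delta=o_p(1)$ and $\|\hph_{m,j}\|\geq d^{-1/2}$ with $d$ fixed, it follows that $\rho=o_p(1)$. \qed

\section{Proof of Proposition \ref{prop:sel}}

We first show that, for regular $\theta$ with $s=s(\theta)>0$, $\psi\in\Phi$ and $t\in[0,1]$,
\begin{equation}\label{eq:seg}
t^2G(\theta,\psi)\lesssim d\,G(\theta,z),\qquad z=(1-t)\phi(\theta)+t\psi .
\end{equation}
Rescale $\phi(\theta)$, $\psi$ and $z$ to unit vectors $e$, $f$ and $g$ for the inner product $\langle x,y\rangle=x^\top\Sigma y$. Then $g=ae+bf$ with $a\geq0$ and $b=t\sqrt{\langle\psi,\psi\rangle/\langle z,z\rangle}$. From $t/\sqrt d\leq t\|\psi\|\leq\|z\|\leq1$ we get $t/\sqrt d\lesssim b\lesssim1$.

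Put $\gamma=\langle e,f\rangle$. As $e$ and $f$ are nonnegative, $\|e+f\|\geq\|e\|$, so $1\lesssim\langle e+f,e+f\rangle=2(1+\gamma)$. As $e$ is optimal, the derivative of $S(\theta,e+\lambda f)$ at $\lambda=0$, which equals $\mu^\top f-s\gamma$, is nonpositive. Also $1-\langle e,g\rangle\geq\frac12(1-\langle e,g\rangle^2)=\frac12b^2(1-\gamma^2)$. Hence
\begin{align*}
G(\theta,z)&=s(1-\langle e,g\rangle)+b(s\gamma-\mu^\top f)\\
&\gtrsim b^2\{s(1-\gamma)+(s\gamma-\mu^\top f)\}=b^2G(\theta,\psi),
\end{align*}
which proves \eqref{eq:seg}.

Now let $t=1-\Gamma(\hw)$, which we may take to be positive. Define $u\in\mathcal{W}$ by $u_m=\hw_m/t$ for $m\notin\cD$ and $u_m=0$ otherwise. For $m\in\cD$, Lemmas \ref{lem:lip} and \ref{lem:run} give
\[
\|\hph_{m,i}-\phi(\theta_{i+1})\|\leq\|\hph_{m,i}-\phi^*_{m,i+1}\|+\eta\lesssim\sqrt d\,\Delta+\eta .
\]
The same bound holds for the distance from $\hph_i(\hw)$ to $z_i=(1-t)\phi(\theta_{i+1})+t\hph_i(u)$, and $\|z_i\|\geq d^{-1/2}$. By \eqref{eq:seg} and Lemma \ref{lem:lip}(a),
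\[
t^2G\bigl(\theta_{i+1},\hph_i(u)\bigr)\lesssim d\,G(\theta_{i+1},z_i)\lesssim d\,G\bigl(\cth_{0,i+1},\hph_i(\hw)\bigr)+d^2(\Delta+\eta).
\]
Average over $i$. The left side is then at least $t^2\xi$ because $\Gamma(u)=0$, and \eqref{eq:avg}, which uses only Assumption \ref{as:B}, bounds the right side. \qed

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Berge, C. 1963. \emph{Topological Spaces}. Oliver and Boyd.

Cao, H., H. Gu, X. Guo, and M. Rosenbaum. 2023. Risk of transfer learning and its applications in finance. arXiv:2311.03283.

Daniel, J. W. 1973. Stability of the solution of definite quadratic programs. \emph{Mathematical Programming} 5:41--53.

Hansen, B. E. 2007. Least squares model averaging. \emph{Econometrica} 75:1175--1189.

Hjorth, U. 1982. Model selection and forward validation. \emph{Scandinavian Journal of Statistics} 9:95--105.

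Lin, Y., Z.-R. Lai, and C. Li. 2024. A globally optimal portfolio for $m$-sparse Sharpe ratio maximization. arXiv:2410.21100.

Rakhlin, A., O. Shamir, and K. Sridharan. 2012. Making gradient descent optimal for strongly convex stochastic optimization. \emph{Proceedings of the 29th International Conference on Machine Learning}.

Wang, K., X. Zhang, and X. Zhang. 2025. Portfolio optimization via transfer learning. arXiv:2511.21221.

Zhang, X., and X. Zhang. 2023. Optimal model averaging based on forward-validation. \emph{Journal of Econometrics} 237.

\endgroup
\end{document}
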